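# Large Initial Matrices and the Radius of Local Convergence of Structured Secant Methods from the Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez showed that the deterioration caused by a structured BFGS update has a bound that does not involve the current matrix. We ask whether the radius of local convergence is likewise unaffected by a large initial matrix, and whether this separates BFGS from the rest of the convex class.

We assume that the Hessian is positive definite at the solution $x_*$, that the Hessian and its computed part are Lipschitz continuous nearby, and that the secant vectors are accurate to second order. For each $\beta>0$ we obtain a single ball from which structured BFGS with unit steps converges q-superlinearly for every initial matrix $B_0\succeq\beta\nabla^2f(x_*)$, however large. For $\beta>1/2$ its radius is at least $c_\beta/(L\sqrt n)$, where $L$ is a normalized Lipschitz constant. In contrast, for every constant Broyden parameter $\phi\in(0,1]$ and every $n\ge3$, there is a function with Lipschitz Hessian for which no such ball exists, even without structure.

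**Key words.** secant, quasi-Newton, convex class, bounded deterioration, radius of convergence, path length, least squares.

## 1. Introduction.

Martínez [1988] proved that the structured secant updates from the convex class satisfy

$$\|B_+-B_*\|_*\le(1+\alpha_1\sigma)\|B-B_*\|_*+\alpha_2\sigma. \tag{1.1}$$

Here $B_*$ is the Hessian at the solution, $\|\cdot\|_*$ is a weighted Frobenius norm, and $\sigma$ is the larger of the distances from the two iterates to the solution. He also found that $\alpha_1=0$ for BFGS. His convergence theorem does not exploit this: for every member of the class it requires $B_0$ to be near $B_*$.

Since a large matrix does not amplify the deterioration of BFGS, one may hope that a single ball of starting points serves all large initial matrices. We prove this under the assumptions of Section 1.2. We also prove that in three or more variables no other constant parameter in the convex class has this property.

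### 1.1. The Structured Secant Method.

The convex class consists of the updates $B+\Delta(s,y,B,\phi)$ with $\phi\in[0,1]$, where

$$\Delta(s,y,B,\phi)=\frac{yy^T}{y^Ts}-\frac{Bss^TB}{s^TBs}+\phi\,(s^TBs)\,uu^T,\qquad u=\frac{y}{y^Ts}-\frac{Bs}{s^TBs}. \tag{1.2}$$

BFGS is $\phi=0$ and DFP is $\phi=1$. With $P=I-sy^T/y^Ts$,

$$B+\Delta(s,y,B,\phi)=(1-\phi)\Big(B-\frac{Bss^TB}{s^TBs}\Big)+\phi P^TBP+\frac{yy^T}{y^Ts}. \tag{1.3}$$

Only the middle term involves both $B$ and $y$. It is the source of $\alpha_1$ in (1.1), and it will drive our counterexample.

If $H=B^{-1}$ is positive definite and $y^Ts>0$, the update is positive definite. Its inverse is given by the standard formula

$$H+\Delta(y,s,H,\theta),\qquad \theta=\frac{1-\phi}{1-\phi+\phi\mu}\in[0,1],\qquad \mu=\frac{(s^TBs)(y^THy)}{(y^Ts)^2}\ge1. \tag{1.4}$$

Thus BFGS is $\theta=1$.

Let $f:\mathbb R^n\to\mathbb R$ have Hessian $\nabla^2f=C+S$, where the symmetric matrix $C(x)$ can be computed. Let $y_k^\#$ approximate $S(x_{k+1})s_k$. Starting from $x_0$ and a symmetric matrix $B_0=A_0+C(x_0)$, the *structured secant method* is

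$$\begin{aligned}
B_ks_k&=-\nabla f(x_k), & x_{k+1}&=x_k+s_k,\\
\bar B_k&=B_k+C(x_{k+1})-C(x_k),\quad & y_k&=y_k^\#+C(x_{k+1})s_k,\\
B_{k+1}&=\bar B_k+\Delta(s_k,y_k,\bar B_k,\phi_k).
\end{aligned} \tag{1.5}$$

This is formula (2.22) of Martínez [1988], with $\bar x=x_+$ and the scale computed from $\bar B_k$. The choice $C=0$, $y_k^\#=\nabla f(x_{k+1})-\nabla f(x_k)$ gives the usual *unstructured* method.

We write $H_k$ and $\bar H_k$ for the inverses of $B_k$ and $\bar B_k$, and $\theta_k$ for the parameter (1.4) of the $k$th update. The method stops if the gradient vanishes. Stopping at the solution counts as superlinear convergence.

### 1.2. Standard Assumptions.

**A1:** $\nabla f(x_*)=0$, and $B_*=\nabla^2f(x_*)$ is positive definite.

The method is affine invariant, so we use coordinates in which $x_*=0$ and $B_*=I$, and we take $f(x_*)=0$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm in these coordinates. For some $L>0$ we assume:

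**A2:** $\nabla^2f$ and $C$ are Lipschitz continuous with constant $L$ on $D=\{x:\|x-x_*\|<1/L\}$.

**A3:** $\|y_k^\#-S(x_{k+1})s_k\|\le L\|s_k\|^2$ whenever $x_k,x_{k+1}\in D$.

Assumptions A2 and A3 are stronger than those of Martínez, who needs the corresponding bounds only relative to $x_*$. For the unstructured method A3 follows from A2. For least squares it is verified in Section 5.

### 1.3. Radii of Convergence for Secant Methods.

The theory of Broyden, Dennis and Moré [1973] requires an accurate initial matrix. So do its structured versions, due to Dennis and Walker [1981], Martínez [1988], and Dennis, Martínez and Tapia [1989], and the explicit estimates of Jin and Mokhtari [2023].

The closest result we know is that of Rodomanov and Nesterov [2021] for the unstructured method. They let $B_0$ overestimate the Hessian by a factor of at most $\kappa$, under a smoothness hypothesis that implies A2. For BFGS, and more generally for $\theta_k$ bounded away from zero, they obtain explicit rates in a ball with radius of order

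$$\frac{1}{L\min\{\kappa,\ n\log2\kappa\}}.$$

This tends to zero as $\kappa\to\infty$. We do not study explicit rates, but for the same parameters we enlarge the radius to order

$$\frac{1}{L\sqrt{\min\{\kappa,\ n\}}},$$

and we allow structure.

Arbitrary positive definite initial matrices can be handled when the step length is controlled. See Byrd, Nocedal and Yuan [1987], Jin, Jiang and Mokhtari [2024], and Yu, Gao and Luo [2025]. Those results do not apply to (1.5). Kanamori and Ohara [2010] single out BFGS in another way, by the bounded sensitivity of one update to errors in the line search.

Inequality (1.1) does not by itself answer our question. A large $B_0$ makes the iteration stall for a long time, so the sum of the $\sigma$'s has no uniform bound. We bound the length of the path instead. Powell [1986] showed, for quadratics in two variables, that BFGS leaves such a stall at a geometric rate. Our basic lemma establishes a form of this behavior in the general setting. Gupta, Balakrishnan and Ramdas [2021] obtained path length bounds of orders $\sqrt n$ and $\sqrt\kappa$ for gradient descent, and we borrow the argument for the second of these.

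Our counterexample prescribes a winding sequence of points and then corrects a polynomial in small disjoint balls around them. Liu, Wang, Wen, Yuan and Zhang [2026] use this device, and a similar way of separating the points, to make DFP with Wolfe steps fail when the Hessian is Hölder continuous. Their iterates stall forever. Ours are thrown far from the solution, and our Hessian is Lipschitz continuous.

### 1.4. Material to Follow.

Section 2 bounds the length of the path, and Section 3 deduces the uniform radius (Theorem 3.1). Section 4 treats constant $\phi>0$ (Theorem 4.3). Section 5 gives an application to nonlinear least squares. We do not determine whether the order $n^{-1/2}$ of the radius is optimal, nor what happens for $\phi>0$ when $n=2$.

## 2. Bounded Deterioration and the Length of the Path.

Throughout this section A1–A3 hold, and

$$\beta I\preceq B_0\preceq\kappa I,\qquad \theta_*\le\theta_k\le1,$$

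where $\beta,\theta_*\in(0,1]$ and $\kappa\ge1$. Replacing $f(x)$ by $L^2f(x/L)$ and $C(x)$ by $C(x/L)$, we take $L=1$. The letter $K$ denotes constants that depend only on $\beta$ and $\theta_*$ and may change from line to line. Constants in $O(\cdot)$ are absolute.

Put $\eta=c_0\theta_*^3$, where $c_0\le1$ is a small absolute constant to be fixed in Lemma 2.3. Choose $\lambda\in(0,\eta\beta/16]$, depending only on $\beta$ and $\theta_*$. If $\beta>1/2$, require also that $2(\beta-8\lambda)>1+\lambda$.

Let $\ell_m=\sum_{k<m}\|s_k\|$ and $G_k=\nabla^2f(x_k)$. We call $m$ *admissible* if $x_0,\dots,x_m$ exist and $\|x_0\|+\ell_m\le\lambda$.

### 2.1. Important Bounds.

We use two known properties of $B_+=B+\Delta(s,y,B,\phi)$, valid for positive definite $B$ and $\phi\in[0,1]$.

**(F1)** Let $y=Js$ with $J$ symmetric positive definite, and let $0<\alpha\le1\le\alpha'$. If $\alpha J\preceq B\preceq\alpha'J$, then $\alpha J\preceq B_+\preceq\alpha'J$ (Fletcher [1970]; Lemma 3.1 of Rodomanov and Nesterov [2021]).

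**(F2)** If $y=s$, then $\|B_+-I\|_F\le\|B-I\|_F$ (Griewank and Toint [1982]; Lemma 2.3 of Martínez [1988]).

The first proposition is a structured version of Lemma 5.2 of Rodomanov and Nesterov [2021].

**PROPOSITION 2.1.** *Let $m$ be admissible. For $k<m$ there is a symmetric matrix $J_k$ with*

$$J_ks_k=y_k,\qquad\|J_k-G_{k+1}\|\le\|s_k\|,\qquad\|J_k-I\|\le2\lambda.$$

*The matrices $B_k$ $(k\le m)$ and $\bar B_k$ $(k<m)$ are well defined, and their eigenvalues lie in $[\beta-8\lambda,2\kappa]\subset[\beta/2,2\kappa]$.*

*Proof.* By A3, the vector $y_k-G_{k+1}s_k$ has norm at most $\|s_k\|^2$. Some multiple of a symmetric orthogonal matrix maps $s_k$ to this vector. Adding that multiple to $G_{k+1}$ gives $J_k$.

Put $\alpha_k=\beta-6(\|x_0\|+\ell_k)$ and $\alpha_k'=\kappa\exp(6(\|x_0\|+\ell_k))$. We claim that $\alpha_kG_k\preceq B_k\preceq\alpha_k'G_k$. This holds for $k=0$, because $\|G_0-I\|\le\|x_0\|$.

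Suppose it holds for some $k<m$, and let $\sigma=\|s_k\|$. Since $\|\bar B_k-B_k\|\le\sigma$, $\|J_k-G_k\|\le2\sigma$ and $J_k\succeq\frac34I$,

$$(\alpha_k-4\sigma)J_k\preceq\bar B_k\preceq\alpha_k'(1+4\sigma)J_k.$$

By (F1), $B_{k+1}$ obeys the same bounds. As $(1-2\sigma)G_{k+1}\preceq J_k\preceq(1+2\sigma)G_{k+1}$, the claim follows for $k+1$. Finally, $(\beta-6\lambda)(1-2\lambda)\ge\beta-8\lambda$ and $e^{6\lambda}(1+2\lambda)\le2$. •

For $\|x\|\le\lambda$ we have $\|\nabla f(x)-x\|\le\lambda\|x\|$ and $|2f(x)-\|x\|^2|\le\lambda\|x\|^2$. The proposition and Taylor's theorem therefore give

$$\|s_k\|\le4\|x_k\|/\beta\qquad(k\le m), \tag{2.1}$$

$$f(x_k)-f(x_{k+1})\ge s_k^TB_ks_k-\tfrac12(1+\lambda)\|s_k\|^2\qquad(k<m). \tag{2.2}$$

We measure the error of the inverse matrix along the step by

$$E_k=\|\bar H_ky_k-s_k\|/\|s_k\|.$$

The next bound does not involve $\kappa$.

**PROPOSITION 2.2.** *If $m$ is admissible, then $\sum_{k<m}E_k^2\le Kn$.*

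*Proof.* Fix $k<m$, and put $W=J_k^{1/2}\bar H_kJ_k^{1/2}$ and $v=J_k^{1/2}s_k$. Let

$$\Phi_k=\|W-I\|_F^2=\operatorname{trace}\big[(\bar H_kJ_k-I)^2\big],\qquad F(\theta)=\|W+\Delta(v,v,W,\theta)-I\|_F^2.$$

By (1.4), $F(\theta_k)=\operatorname{trace}[(H_{k+1}J_k-I)^2]$.

By (F2), $F(0)\le\Phi_k$. By (1.3), $F(1)=\|\Pi(W-I)\Pi\|_F^2$, where $\Pi$ is the orthogonal projection onto $v^\perp$. Hence

$$F(1)\le\Phi_k-\frac{\|(W-I)v\|^2}{\|v\|^2}\le\Phi_k-\tfrac12E_k^2.$$

Since $F$ is convex, $F(\theta_k)\le\Phi_k-\frac12\theta_*E_k^2$.

All the inverse matrices have norm at most $2/\beta$. For $k+1<m$ we thus have

$$\|\bar H_{k+1}-H_{k+1}\|\le4\|s_{k+1}\|/\beta^2,\qquad\|J_{k+1}-J_k\|\le\|s_k\|+2\|s_{k+1}\|.$$

Consequently

$$\Phi_{k+1}\le F(\theta_k)+Kn(\|s_k\|+\|s_{k+1}\|).$$

Now sum over $k$, using $\Phi_0\le Kn$, $F\ge0$ and $\ell_m\le1$. •

### 2.2. Basic Lemma.

Consider one update, from $\bar B=\bar H^{-1}$ to $B_+=H_+^{-1}$. Put

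$$a=y^Ts,\qquad q=1+t=\frac{s^T\bar Bs}{a},\qquad h=\frac{y^T\bar Hy}{a},\qquad z=y-\bar Bs,$$

so that $\mu=qh$. Multiplying (1.4) by $\bar Bs$ and subtracting $H_+y=s$ gives

$$-H_+z=ts+\big(1+\theta(\mu-1)\big)\big(s-\bar Hy/h\big). \tag{2.3}$$

Taking the inner product with $-z$ gives

$$z^TH_+z=a\big[t^2+\big(1+\theta(\mu-1)\big)(\mu-1)/h\big]. \tag{2.4}$$

Let $t_k$ be the value of $t$ at step $k$, and call $k$ *regular* if $E_k\le\eta$. The lemma will imply that along regular indices the steps first shrink geometrically and then grow geometrically.

**LEMMA 2.3.** *If $c_0$ is small enough, the following hold for every admissible $m$ and every regular $k<m$.*

*(a) $f(x_{k+1})\le f(x_k)$.*

*(b) If $t_k<\theta_*/2$, then $\|s_{k+1}\|\le\frac23\|s_k\|$.*

*(c) If $t_k\ge\theta_*/2$ and $k+1<m$, then*

$$\|s_{k+1}\|\ge\Big(1-\frac{\theta_*^2}{32}\Big)t_k\|s_k\|\qquad\text{and}\qquad t_{k+1}\ge\frac{\theta_*}{2}+\frac1{t_k}.$$

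*Proof.* We drop the index $k$. Both $y-s$ and $\bar Hy-s$ have norm at most $\eta\|s\|$. Therefore

$$a=(1+O(\eta))\|s\|^2,\qquad h=1+O(\eta),\qquad s-\bar Hy/h=O(\eta\|s\|).$$

Since $\mu\ge1$, we get $q\ge1-O(\eta)$. Also $\mu-1=t+O(\eta q)$.

In particular $s^TB_ks\ge qa-\|s\|^3\ge(1-O(\eta))\|s\|^2$, and (a) follows from (2.2).

Next, $\nabla f(x_{k+1})=z+z'$, where

$$z'=[\nabla f(x_{k+1})-\nabla f(x_k)-y]+[C(x_{k+1})-C(x_k)]s,\qquad\|z'\|\le3\|s\|^2. \tag{2.5}$$

Because $\|H_{k+1}\|\le2/\beta$ and $\|s\|\le\eta\beta/16$, both $z'$ and $H_{k+1}z'$ are $O(\eta\|s\|)$. So (2.3) and (2.4) yield

$$s_{k+1}=ts+O(\eta q\|s\|), \tag{2.6}$$

$$s_{k+1}^TB_{k+1}s_{k+1}=\big[t^2+t(1+\theta t)+O(\eta q^2)\big]\|s\|^2. \tag{2.7}$$

In case (b) we have $-O(\eta)\le t<1/2$, and (2.6) gives the assertion.

In case (c) we have $q\le3t/\theta_*$. By (2.6),

$$\|s_{k+1}\|=(1+O(\eta/\theta_*))\,t\|s\|.$$

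This is the first assertion, since $\eta/\theta_*=c_0\theta_*^2$.

Replacing $B_{k+1}$ by $\bar B_{k+1}$ multiplies the left side of (2.7) by $1+O(\eta)$. Dividing by $y_{k+1}^Ts_{k+1}=(1+O(\eta))\|s_{k+1}\|^2$, we obtain

$$1+t_{k+1}=\big(1+O(\eta/\theta_*)\big)\big(1+\theta+1/t+O(\eta/\theta_*^2)\big).$$

As $1/t\le2/\theta_*$, this means that $t_{k+1}=\theta+1/t+O(c_0\theta_*)$. The second assertion follows from $\theta\ge\theta_*$. •

### 2.3. The Length of the Path.

**THEOREM 2.4.** *If $m$ is admissible, then $\ell_m\le K^n\|x_0\|$. If in addition $\beta>1/2$, then*

$$\ell_m\le K\sqrt{\min\{n,\kappa\}}\;\|x_0\|.$$

*Proof.* By Proposition 2.2, at most $Kn$ indices $k<m$ are irregular. The remaining indices form at most $Kn$ maximal intervals.

Consider one such interval. By Lemma 2.3(b), the steps shrink by a factor of at most $2/3$ each time, until the first index with $t_k\ge\theta_*/2$. By (c), this inequality then persists to the end of the interval. If $k$ and $k+2$ both lie in this second part, two applications of (c) give

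$$\frac{\|s_{k+2}\|}{\|s_k\|}\ge\Big(1-\frac{\theta_*^2}{32}\Big)^2t_kt_{k+1}\ge\Big(1-\frac{\theta_*^2}{16}\Big)\Big(1+\frac{\theta_*^2}{4}\Big)\ge1+\frac{\theta_*^2}{8}.$$

So the step lengths in the interval sum to at most $K$ times the largest of them, however long the interval is.

Let $\mathcal I$ consist of the irregular indices and the index of a longest step from each interval. We have shown that

$$\ell_m\le K\sum_{k\in\mathcal I}\|s_k\|,\qquad|\mathcal I|\le Kn. \tag{2.8}$$

A regular step does not increase $f$. By (2.1), an irregular step multiplies $f$ by at most $K$. Hence $\|x_k\|\le K^n\|x_0\|$ for $k\le m$, and the first bound follows from (2.1) and (2.8).

Now let $\beta>1/2$, and write $f_k=f(x_k)$ and $\gamma_k=s_k^TB_ks_k$. By (2.2), Proposition 2.1 and the choice of $\lambda$,

$$\tfrac12\|s_k\|^2\le\gamma_k\le K(f_k-f_{k+1}).$$

Thus $\sum_{k<m}\|s_k\|^2\le K\|x_0\|^2$. The Cauchy–Schwarz inequality applied to (2.8) gives $\ell_m\le K\sqrt n\,\|x_0\|$.

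Finally, $\gamma_k\ge\|\nabla f(x_k)\|^2/(2\kappa)\ge f_k/(2\kappa)$. Therefore

$$\|s_k\|\le\sqrt{2\gamma_k}\le\frac{2\sqrt\kappa\,\gamma_k}{\sqrt{f_k}}\le K\sqrt\kappa\,\big(\sqrt{f_k}-\sqrt{f_{k+1}}\big),$$

and summation gives $\ell_m\le K\sqrt\kappa\,\|x_0\|$. •

## 3. Local Convergence Theory.

The bound on the length keeps the iteration inside the region where that bound was proved. This gives our first main result. Structured BFGS is the case $\theta_*=1$.

**THEOREM 3.1.** *For $\beta,\theta_*\in(0,1]$ there is a constant $K$, depending on nothing else, with the following property. Suppose that A1–A3 hold, that $\beta B_*\preceq B_0\preceq\kappa B_*$ with $\kappa\ge1$, and that $\theta_k\in[\theta_*,1]$ for all $k$. Put*

$$\Gamma=\begin{cases}K\sqrt{\min\{n,\kappa\}}&\text{if }\beta>1/2,\\ K^n&\text{if }\beta\le1/2.\end{cases}$$

*If $\|x_0-x_*\|\le1/(L\Gamma)$, then method (1.5) is well defined, $B_k\succeq\frac\beta2B_*$ for all $k$,*

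$$\sum_k\|x_{k+1}-x_k\|\le\Gamma\|x_0-x_*\|,$$

*and $x_k\to x_*$ q-superlinearly. In particular, one ball of starting points serves all $B_0\succeq\beta B_*$.*

*Proof.* Normalize as in Section 2. Let $\Gamma_0\ge1$ be the factor that multiplies $\|x_0\|$ in the relevant bound of Theorem 2.4. Choose $K$ so that $\Gamma\ge10\Gamma_0/(\lambda\beta)$.

The index $0$ is admissible. If $m$ is admissible, then $B_m$ is positive definite. So either $x_m=x_*$ and the method stops, or $x_{m+1}$ exists. In the second case (2.1) and Theorem 2.4 give

$$\|x_0\|+\ell_{m+1}\le(1+4/\beta)(\|x_0\|+\ell_m)\le10\Gamma_0\|x_0\|/\beta\le\lambda.$$

Hence every index is admissible, and the bounds on $B_k$ and on the length follow.

If the sequence is infinite, Proposition 2.2 shows that $E_k\to0$. By (2.5) and Proposition 2.1,

$$\|\nabla f(x_{k+1})\|\le(2\kappa E_k+3\|s_k\|)\,\|s_k\|.$$

Together with (2.1), this gives $\|x_{k+1}\|=o(\|x_k\|)$. •

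**Remark.** The factor $\sqrt n$ in the length is sharp. As for gradient descent, one separates the scales. Take unstructured BFGS in the inverse form (1.4), with $f=\|x\|^2/2$ and $x_0=(1,\dots,1)^T$. Let $v_i$ be $x_0$ with its first $i$ entries set to zero.

If $H_0=\operatorname{diag}(h_1,\dots,h_i,0,\dots,0)$ with $0<h_j\le1$, only the first $i$ coordinates move. The iterates tend to $v_i$ by Theorem 3.1, in which $L$ can now be arbitrarily small. Each iterate up to termination depends continuously on $H_0$. Choosing $h_2,\dots,h_n$ successively small enough, we get a run with $B_0\succeq I$ that passes within $1/4$ of each of $v_0,\dots,v_n$. Its length is at least $n/2=\sqrt n\,\|x_0\|/2$.

## 4. The Other Constant Parameters.

In this section the method is unstructured and $\phi_k=\phi\in(0,1]$. By (1.3), a huge rank-one part of $B$ now survives the update. We use it to steer the iterates along a prescribed polygon. We then choose a long polygon along which the inverse matrix becomes large.

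### 4.1. Steering the Iteration.

A *chain* consists of points $p_0,\dots,p_m$, nonzero vectors $g_0,\dots,g_m$, and symmetric positive definite matrices $Q_0,\dots,Q_{m-1}$ such that, for $j<m$,

$$d_j:=p_{j+1}-p_j\ne0,\qquad w_j:=g_{j+1}-g_j=Q_jd_j,\qquad g_{j+1}^Td_j=0.$$

It follows that

$$g_j^Td_j=-w_j^Td_j<0,\qquad P_j^Tg_j=g_{j+1},\quad\text{where }P_j=I-\frac{d_jw_j^T}{w_j^Td_j}. \tag{4.1}$$

With a chain we associate the matrices

$$M_0=I-\frac{g_0g_0^T}{\|g_0\|^2},\qquad M_{j+1}=M_j-\frac{M_jw_jw_j^TM_j}{w_j^TM_jw_j}+\frac{d_jd_j^T}{w_j^Td_j}. \tag{4.2}$$

By induction, $M_j$ is positive semidefinite with kernel spanned by $g_j$. Indeed, $g_{j+1}$ is not parallel to $g_j$, so $w_j^TM_jw_j>0$. The kernel of $M_{j+1}$ is then $\operatorname{span}(g_j,w_j)\cap d_j^\perp$, which is spanned by $g_{j+1}$. Note also that

$$M_{j+1}w_j=d_j,\qquad M_{j+1}g_j=-d_j. \tag{4.3}$$

**LEMMA 4.1.** *Fix a chain and neighborhoods $U_j$ of $p_j$ for $j<m$. Let $x_0=p_0$ and $B_0=I+\Lambda g_0g_0^T$. For large $\Lambda$ there are vectors $\delta_j$, tending to zero as $\Lambda\to\infty$, with the following property. If*

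$$\nabla f(x)=g_j+\delta_j+Q_j(x-p_j)\quad\text{on }U_j\qquad(j<m), \tag{4.4}$$

*then $x_{2j},x_{2j+1}\in U_j$ for $j<m$. Moreover, as $\Lambda\to\infty$,*

$$x_{2j+1}\to p_j,\qquad\nabla f(x_{2j+1})\to g_j,\qquad H_{2j+1}\to M_{j+1},\qquad x_{2j+2}\to p_{j+1}.$$

*Proof.* Define

$$T_j(B)=-\frac{w_j^Td_j}{d_j^TBd_j}\,Bd_j.$$

This map is unchanged when $B$ is multiplied by a positive number. By (4.1), it is continuous at $g_jg_j^T$, where its value is $g_j$. We choose the $\delta_j$ in turn so that

$$x_{2j}\to p_j,\qquad B_{2j}/\Lambda\to\phi^jg_jg_j^T,\qquad H_{2j}\to M_j,\qquad\nabla f(x_{2j})=T_j(B_{2j}). \tag{4.5}$$

For $j=0$, take $\delta_0=T_0(B_0)-g_0$. Now assume (4.5) for some $j<m$.

*The short step.* By (4.5), $s_{2j}=\sigma d_j$ with $\sigma=w_j^Td_j/d_j^TB_{2j}d_j\to0$. So $x_{2j+1}\to p_j$, $y_{2j}=\sigma w_j$ and $\nabla f(x_{2j+1})\to g_j$.

The factor $\sigma$ cancels from the update. The first term of (1.3) vanishes on matrices of rank one, so (4.1) gives

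$$B_{2j+1}/\Lambda\to\phi^{j+1}g_{j+1}g_{j+1}^T.$$

In (1.4) we have $\mu\to\infty$, and hence $\theta\to0$ because $\phi>0$. Therefore $H_{2j+1}\to M_{j+1}$.

*The long step.* By (4.3), $s_{2j+1}\to d_j$, and so $x_{2j+2}\to p_{j+1}$. If $j+1=m$, we are done.

Otherwise, let $V$ be a closed ball about $g_{j+1}$ on which $(v-g_j)^Td_j>0$. For $v\in V$, let $B(v)$ be the update of $B_{2j+1}$ with $s=s_{2j+1}$ and $y=v-\nabla f(x_{2j+1})$. We have $B_{2j+1}s\to-g_j$ and $s^TB_{2j+1}s\to w_j^Td_j>0$. So the correction (1.2) stays bounded, uniformly on $V$.

It follows that $T_{j+1}(B(v))\to g_{j+1}$ uniformly on $V$. By Brouwer's theorem, for large $\Lambda$ the map $v\mapsto T_{j+1}(B(v))$ has a fixed point $v_\Lambda$, and $v_\Lambda\to g_{j+1}$. Set

$$\delta_{j+1}=v_\Lambda-g_{j+1}-Q_{j+1}(x_{2j+2}-p_{j+1}).$$

Then $\delta_{j+1}\to0$, $\nabla f(x_{2j+2})=v_\Lambda$ and $B_{2j+2}=B(v_\Lambda)$.

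Finally, $M_{j+1}w_j=d_j$ implies that $\Delta(w_j,d_j,M_{j+1},\theta)=0$ for all $\theta$. Hence $H_{2j+2}\to M_{j+1}$, and (4.5) holds for $j+1$. •

### 4.2. A Chain with Large Deterioration.

Let $n=3$, $e=(1,0,0)^T$ and

$$f_0(x)=\tfrac12\|x\|^2+\tfrac16(e^Tx)^3,\qquad\text{so that}\qquad\nabla^2f_0(x)=I+(e^Tx)\,ee^T.$$

**LEMMA 4.2.** *There is an absolute constant $c>0$ such that for every small $r>0$ some chain has the following properties.*

*(a) For $j<m$ we have $\|p_j\|=r+O(r^2)$, $g_j=\nabla f_0(p_j)$ and $Q_j=\nabla^2f_0(p_j)+O(r^7)$. These points are at least $cr^7$ apart.*

*(b) Both $\|p_m\|$ and $\|d_{m-1}\|$ equal $r/\sqrt2+O(r^2)$, and $g_m=\nabla f_0(p_m)+O(r^2)$.*

*(c) $\|M_m\|\ge r^{-4}$.*

*Proof. Step 1: a curve.* Let $a(t)=\frac14\sin t-\frac18\sin2t$. Then $\dot a=\frac14(\cos t-\cos2t)$, and the mean of $\dot a^3$ over a period is $-3/256$. Put

$$\omega=\big(a,\ \sqrt{1-a^2}\cos\psi,\ \sqrt{1-a^2}\sin\psi\big)^T,\qquad\dot\psi=\frac{\sqrt{1-a^2-\dot a^2}}{1-a^2}.$$

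This is a unit-speed curve on the unit sphere, with bounded second derivative.

*Step 2: a polygon.* Let $\tau=r^6$, $N=\lfloor r^{-11}\rfloor$ and $\omega_j=\omega(j\tau)$. For $0\le j\le N$ we take $p_j=\rho_j\omega_j$ and $g_j=\nabla f_0(p_j)$. Thus $g_j=\rho_j\hat g_j$, where $\hat g_j=\omega_j+\frac12\rho_j(e^T\omega_j)^2e$.

We set $\rho_N=r$ and determine the other radii backward from the condition $g_{j+1}^Td_j=0$:

$$\rho_j=(1+\xi_j)\rho_{j+1},\qquad\xi_j=\frac{\hat g_{j+1}^T(\omega_{j+1}-\omega_j)}{\hat g_{j+1}^T\omega_j},\qquad d_j=\rho_{j+1}(\omega_{j+1}-\omega_j-\xi_j\omega_j).$$

As long as $0<\rho_{j+1}\le2r$, we have $\xi_j=O(r\tau)$. Taylor expansion at $p_{j+1}$ then gives

$$f_0(p_j)-f_0(p_{j+1})=\tfrac12\rho_{j+1}^2\tau^2(1+O(r)). \tag{4.6}$$

Since $N\tau^2\le r$, summation gives $f_0(p_j)=r^2/2+O(r^3)$. So by backward induction $\rho_j=r+O(r^2)$ for all $j$.

We also have $\hat g_{j+1}-\hat g_j=O(\tau)$, and the second differences of $\omega_j$ are $O(\tau^2)$. Hence $\xi_j-\xi_{j-1}=O(\tau^2)$, and

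$$d_j=r\tau\big(\dot\omega(j\tau)+O(r)\big),\qquad d_j-d_{j-1}=O(r\tau^2). \tag{4.7}$$

The Hessian of $f_0$ is affine. So $Q_j=\nabla^2f_0(\frac12(p_j+p_{j+1}))$ satisfies $w_j=Q_jd_j$, and we have a chain.

To separate its points, fix a small absolute constant $t_0>0$ and let $i<j$. If $(j-i)\tau\le t_0$, then (4.7) gives $(p_j-p_i)^T\dot\omega(i\tau)\ge r\tau/2$. Otherwise (4.6) gives $f_0(p_i)-f_0(p_j)\ge t_0r^2\tau/4$. Since $\|\nabla f_0\|\le3r$ on the ball of radius $2r$, this implies $\|p_i-p_j\|\ge t_0r\tau/12$.

*Step 3: growth of $M_j$.* Put $h_j=w_j^TM_jw_j/w_j^Td_j$. When the recursion (4.2) is applied to a positive definite matrix, it divides the determinant by $h_j$, and it transforms the inverse by (1.3) with $\phi=1$. So the adjugates satisfy

$$\operatorname{adj}M_{j+1}=\frac1{h_j}\Big[P_j^T(\operatorname{adj}M_j)P_j+(\det M_j)\frac{w_jw_j^T}{w_j^Td_j}\Big].$$

By continuity this holds for our singular matrices too. With (4.1) we obtain

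$$\|M_N\|^2\ge\|\operatorname{adj}M_N\|=\frac{\|g_N\|^2}{\|g_0\|^2\,h_0h_1\cdots h_{N-1}}. \tag{4.8}$$

Here $h_0\le\|w_0\|^2/w_0^Td_0\le2$.

For $j\ge1$, write $d'=d_j-d_{j-1}$ and $w'=w_j-w_{j-1}$. From $M_jw_{j-1}=d_{j-1}$ we get the identity

$$w_j^TM_jw_j-w_j^Td_j=d_{j-1}^T(Q_j-Q_{j-1})d_{j-1}-d'^TQ_jd'+w'^TM_jw'.$$

Now $Q_j-Q_{j-1}=\frac12e^T(d_j+d_{j-1})\,ee^T$. By (4.7), the first term on the right is $r^3\tau^3(\dot a(j\tau)^3+O(r))$, and $w'=O(r\tau^2)$. The second term is nonpositive. Dividing by $w_j^Td_j=r^2\tau^2(1+O(r))$ gives

$$\log h_j\le h_j-1\le r\tau\big(\dot a(j\tau)^3+O(r)\big)+O(\tau^2\|M_j\|).$$

Suppose that $\|M_j\|\le r^{-4}$ for all $j\le N$. Then the last term is $O(r^2\tau)$. Comparing the sum with an integral, we find

$$\sum_{j=1}^{N-1}\log h_j\le rN\tau\Big(-\frac3{256}+O(r)\Big)\le-\frac{r^{-4}}{100}.$$

For small $r$ this contradicts (4.8). Hence $\|M_l\|>r^{-4}$ for some $l\le N$.

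*Step 4: the last link.* Cut the chain at $p_l$ and put $m=l+1$. Let $\nu$ be a unit eigenvector for the largest eigenvalue of $M_l$, so that $\nu\perp g_l$. Redefine $Q_l=\nabla^2f_0(p_l)$, and put

$$v=g_l+\nu\times g_l,\qquad w_l=-\frac{g_l^TQ_l^{-1}v}{v^TQ_l^{-1}v}\,v,\qquad d_l=Q_l^{-1}w_l,$$

$$p_m=p_l+d_l,\qquad g_m=g_l+w_l.$$

Then $g_m^Td_l=0$. Also $d_l=-v/2+O(r^2)$ and $p_m=\frac12(g_l-\nu\times g_l)+O(r^2)$. So this is a chain, and it satisfies (a) and (b).

Since $\nu\perp w_l$, we have $\nu^TM_lw_l=0$. Thus (4.2) gives $\nu^TM_m\nu\ge\|M_l\|$, which proves (c). •

### 4.3. Failure of Uniform Local Convergence.

**THEOREM 4.3.** *Let $\phi\in(0,1]$ and $n\ge3$. There is a function $f:\mathbb R^n\to\mathbb R$ with Lipschitz Hessian, with unique global minimizer $0$ and with $\nabla^2f(0)=I$, for which the following holds. For every $\epsilon>0$ there are $x_0$ and $B_0$, with $\|x_0\|<\epsilon$ and $B_0\succeq I$, such that the unstructured method (1.5) with $\phi_k=\phi$ stops at a stationary point of norm greater than $1/\epsilon$.*

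*Proof.* It suffices to treat $n=3$. For larger $n$, add half the sum of the squares of the other variables, start them at zero, and extend $B_0$ by an identity block.

Take the chain of Lemma 4.2, and let $\delta_0,\dots,\delta_{m-1}$ be given by Lemma 4.1. Put $Q_m=\nabla^2f_0(p_m)$. Let $\delta_m$ be an eigenvector for the largest eigenvalue of $M_m$, scaled so that $\delta_m^TM_m\delta_m=r^2$. By Lemma 4.2(c),

$$\|\delta_m\|\le r^3,\qquad\|M_m\delta_m\|\ge1/r. \tag{4.9}$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. Let $R_j=cr^7/3$ for $j<m$, and let $R_m=r/10$. For $j\le m$, let $F_j$ be the quadratic polynomial with

$$F_j(p_j)=f_0(p_j),\qquad\nabla F_j(x)=g_j+\delta_j+Q_j(x-p_j).$$

Define

$$b_r(x)=\sum_{j=0}^m\chi\Big(\frac{x-p_j}{R_j}\Big)\big(F_j(x)-f_0(x)\big).$$

The terms have disjoint supports, all inside the shell $r/2<\|x\|<2r$.

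Take $\Lambda$ so large that $\|\delta_j\|\le R_j^2$ for $j<m$. By Lemma 4.2 and (4.9), the derivatives of $F_j-f_0$ of order $i\le3$ are $O(R_j^{3-i})$ on the $j$th support. Hence

$$D^ib_r=O(r^{3-i})\qquad(0\le i\le3). \tag{4.10}$$

Consider any $f$ that equals $f_0+b_r$ on the shell. It satisfies (4.4) on the balls of radius $R_j/2$ about the $p_j$. Start the method as in Lemma 4.1, and consider the update with index $2m-1$. Write $d=d_{m-1}$ and $w=w_{m-1}$. As $\Lambda\to\infty$,

$$s\to d,\qquad y\to w+\delta_m,\qquad Hy\to d+M_m\delta_m,$$

$$s^TBs\to w^Td=\tfrac12r^2+O(r^3),\qquad y^THy\to w^Td+2d^T\delta_m+r^2.$$

So for large $\Lambda$ the quantities in (2.3) satisfy $t=O(r)$ and $h=3+O(r)$.

The left side of (2.3) is now exactly $s_{2m}$, and $1+\theta(\mu-1)\ge1$. By (4.9),

$$\|s_{2m}\|\ge\frac{\|M_m\delta_m\|}{3+O(r)}-O(r)\ge\frac1{4r}.$$

Thus $\|x_{2m+1}\|\ge1/(5r)$, while $\|x_0\|<2r$. Fix one such $\Lambda$ for each $r$.

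Finally, let $r$ run through $4^{-i}$ for $i\ge i_0$, with $i_0$ large. The corresponding shells are disjoint. By (4.10), the sum $b$ of the functions $b_r$ has a Lipschitz Hessian and is $O(\|x\|^3)$. Set

$$f=\chi\,(f_0+b)+1-\chi.$$

This function has a Lipschitz Hessian, $f(0)=0$ and $\nabla^2f(0)=I$. It is positive away from $0$, because $f_0\ge\|x\|^2/3$ on the unit ball. It is constant outside that ball, so each of the runs above stops at its iterate $x_{2m+1}$. •

The flat region serves only to stop the method. The jump itself is produced by values of $f$ arbitrarily near $0$, where $f$ is strongly convex.

## 5. Application to Nonlinear Least Squares.

Let $f=\frac12R^TR$, where the residual $R$ has components $r_i$ and Jacobian $J$. Following Al-Baali and Fletcher [1985] and Martínez [1988], take

$$C=J^TJ,\qquad S=\sum_ir_i\nabla^2r_i,\qquad y_k^\#=[J(x_{k+1})-J(x_k)]^TR(x_{k+1}).$$

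**THEOREM 5.1.** *Suppose that A1 holds, that each $\nabla^2r_i$ is Lipschitz continuous near $x_*$, and that $J(x_*)$ has full column rank. Then there is $\epsilon>0$ such that the structured BFGS method (1.5) converges q-superlinearly to $x_*$ whenever $\|x_0-x_*\|<\epsilon$ and $A_0$ is symmetric positive semidefinite.*

*Proof.* Assumption A2 holds for large $L$. So does A3, since

$$y_k^\#-S(x_{k+1})s_k=\sum_ir_i(x_{k+1})\big[\nabla r_i(x_{k+1})-\nabla r_i(x_k)-\nabla^2r_i(x_{k+1})s_k\big].$$

By the rank condition there is $\beta\in(0,1/2]$ such that $B_0\succeq C(x_0)\succeq\beta B_*$ for all $x_0$ near $x_*$. Apply Theorem 3.1 with $\theta_*=1$. •

One ball therefore serves the Gauss–Newton start $A_0=0$ and every Levenberg–Marquardt start, in which $A_0$ is a positive multiple of the identity. The residual at $x_*$ need not be small.
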